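# A Uniformly Valid Subset Anderson–Rubin Test that Dominates Projection under Heteroskedasticity and Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subvector tests in models with $d$ moment conditions and $p$ nuisance parameters that may be weakly identified or unidentified. The minimized continuous updating criterion cannot in general be compared with $\chi^2_{d-p}$ critical values. We give an explicit correction for which it can. The corrected test has correct asymptotic size in linear and nonlinear models with heteroskedastic and dependent data, and needs no tuning constants beyond those of the covariance estimator. In every sample it rejects whenever the projection Anderson–Rubin test does. It coincides with the uncorrected test in homoskedastic linear models, and under strong identification the two $p$-values differ by $O_p(n^{-1/2})$. The proofs rest on a pathwise bound for the minimized criterion in terms of a data-dependent radius of curvature.

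*JEL classification codes:* C12, C26, C32, C36.

## 1 Introduction

We consider tests of a parameter $\beta$ in a model with $d$ moment conditions and a $p$-dimensional nuisance parameter $\gamma$. The subset Anderson–Rubin statistic $\mathrm{AR}_C$ minimizes the continuous updating (CUE) criterion over $\gamma$. Theorem 3.1 of Inoue, Jordà and Kuersteiner (2025), IJK, states that comparing $\mathrm{AR}_C$ with $\chi^2_{d-p}$ quantiles gives correct asymptotic size under heteroskedasticity, dependence and nonlinearity, whatever the identification of $\gamma$. That statement is false as it stands, as the example in Section 4.3 shows. We prove its conclusion, with the same critical values, for a corrected statistic $\mathrm{AR}^*$, and we add power guarantees:

- The corrected test rejects whenever the projection test, which compares $\mathrm{AR}_C$ with $\chi^2_d$ quantiles, rejects. In linear models it has strictly higher asymptotic power under weak instruments, for every nonsingular covariance matrix.
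- The correction is exactly zero in linear models with a Kronecker product covariance estimate.
- The correction vanishes at an explicit rate when $\gamma$ is strongly or semi-strongly identified.
- If only $r$ nuisance parameters are strongly identified, a version of the test saves $r$ degrees of freedom without being told which ones they are.

The projection test (Dufour, 1997; Dufour and Taamouti, 2005) is valid without identification, but it is conservative. Stock and Wright (2000) and Kleibergen (2005) remove degrees of freedom for nuisance parameters known to be strongly identified. Guggenberger, Kleibergen, Mavroeidis and Chen (2012), GKMC, show that all $p$ can be removed in homoskedastic linear models. Guggenberger, Kleibergen and Mavroeidis (2019, 2024) and Hoekstra and Windmeijer (2026) lower the critical value further under Kronecker structure. The GKMC result is known to fail under general heteroskedasticity (Lee, 2015, as reported by Andrews, Stock and Sun, 2019), and nonlinearity causes a similar failure (Dovonon and Renault, 2013).

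For general moment models, Chaudhuri and Zivot (2011) and Andrews (2017) minimize orthogonalized statistics over a first-step confidence set. The tests of Andrews (2017) are uniformly valid and lose nothing under strong identification. They depend on tuning constants and come with no guarantee relative to projection. The calibrated projection of Kaido, Molinari and Stoye (2019) has such a guarantee, and obtains it by linearizing the moments on a box chosen by the user. To our knowledge no earlier test for general covariances is at once uniformly valid, free of tuning constants, never less powerful than projection, and equivalent to the $\chi^2_{d-p}$ test in both the homoskedastic and the strongly identified case.

Our construction is closest to Andrews and Mikusheva (2016a), who treat minimum distance models with a known null manifold of bounded curvature. We take from them the function $\rho$ in (4), its distribution, and the idea of using subsets of parameters. We also use the residual process of Andrews and Mikusheva (2016b) and the orthogonalized Jacobian of Kleibergen (2005). Two steps are new. First, the CUE criterion obeys a curvature bound whose radius is random but asymptotically independent of the moments at the true value. In linear models this radius has a closed form and follows from a fixed point argument. Second, evaluating the bound itself at each candidate $\gamma$ discards poorly fitting candidates automatically, so no first-step confidence set is needed.

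Section 2 defines the test. Section 3 states the assumptions and results and outlines the argument. Section 4 gives examples, Section 5 a numerical illustration, and Section 6 concludes. All proofs are in the Appendix.

## 2 Test Statistics

Let $g_t(\beta,\gamma)\in\mathbb R^d$, $t=1,\dots,n$, be moment functions, where $\gamma\in\Gamma\subseteq\mathbb R^p$, $p\ge1$ and $q=d-p\ge1$. We test $H_0:\beta=\beta_{n,0}$ and suppress $\beta_{n,0}$ from the notation. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_j$ for the $j$-th largest singular value, and $\bar F_k$ for the upper tail function of $\chi^2_k$. The $1-\alpha$ quantile of $\chi^2_k$ is $c_{1-\alpha,k}$, and $Z\sim N(0,I_d)$ is independent of the data.

Put $g_n(\gamma)=n^{-1/2}\sum_t g_t(\gamma)$ and $m_n(\gamma)=\mathbb E g_n(\gamma)$. Let $\hat\Omega(\tilde\gamma,\gamma)$ be a positive semidefinite kernel that estimates the covariance of $g_n(\tilde\gamma)$ and $g_n(\gamma)$. Outer product, cluster and Bartlett estimators, centered or not, all qualify. With $\hat\Omega(\gamma)=\hat\Omega(\gamma,\gamma)$, define

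$$\xi(\gamma)=\hat\Omega(\gamma)^{-1/2}g_n(\gamma),\qquad Q(\gamma)=\|\xi(\gamma)\|^2,\qquad \mathrm{AR}_C=\inf_{\gamma\in\Gamma}Q(\gamma).$$

Positive semidefiniteness gives

$$V(\tilde\gamma,\gamma)=\hat\Omega(\tilde\gamma)^{-1/2}\hat\Omega(\tilde\gamma,\gamma)\hat\Omega(\gamma)^{-1/2},\qquad \|V(\tilde\gamma,\gamma)\|\le1. \tag{1}$$

Kleibergen's Jacobian $D=D(\gamma)$ is the $d\times p$ matrix with columns

$$D_j=\hat\Omega(\gamma)^{-1/2}\partial_jg_n(\gamma)-B_j\xi(\gamma),\qquad B_j=\hat\Omega(\gamma)^{-1/2}\,\frac{\partial\hat\Omega(\tilde\gamma,\gamma)}{\partial\tilde\gamma_j}\Big|_{\tilde\gamma=\gamma}\hat\Omega(\gamma)^{-1/2}. \tag{2}$$

Differentiating $Q$ gives

$$\partial_jQ(\gamma)=2\xi'D_j. \tag{3}$$

For an orthogonal projection $P$, with $P^\perp=I-P$, and a radius $C\in[0,\infty)$, let

$$\rho(z;P,C)=\sqrt{\|Pz\|^2+(C+\|P^\perp z\|)^2}-C,\qquad \rho(z;P,\infty)=\|P^\perp z\|. \tag{4}$$

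When $P$ projects on the columns of $D$, the quantities $\|P\xi\|^2$ and $\|P^\perp\xi\|^2$ are Kleibergen's $K$ and $J$ statistics. Thus $\rho^2$ moves from $K+J$ to $J$ as $C$ goes from $0$ to $\infty$. We define the radius in two cases.

**The affine case.** Here $\Gamma=\mathbb R^p$ and $g_n(\gamma)=X_n(1,\gamma')'$ for a $d\times(p+1)$ matrix $X_n$ with mean $M_n$. Let $\hat\Sigma$ estimate the covariance of $\operatorname{vec}X_n$. We index candidates by unit vectors $v\in\mathbb R^{p+1}$ instead of $\gamma$, and set

$$g_n(v)=X_nv,\qquad \hat\Omega(a,v)=(a\otimes I_d)'\hat\Sigma(v\otimes I_d).$$

Since $Q$ is continuous and scale invariant, $\mathrm{AR}_C=\min_{\|v\|=1}Q(v)$. At $v$, the derivatives in (2) are taken along the columns of an orthonormal basis $U$ of $v^\perp$.

**Definition 2.1.** In the affine case let $\ell_j=\operatorname{tr}(B_j)/d$, $B_j^0=B_j-\ell_jI_d$ and $B^0[y]=(B_1^0y,\dots,B_p^0y)$. If $D$ has full column rank, put

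$$b^2=\max_{\|y\|=1}\operatorname{tr}\{(D'D)^{-1}B^0[y]'B^0[y]\},\qquad C=\frac1{2b}\in(0,\infty].$$

Otherwise put $C=0$.

The number $b^2$ is the largest eigenvalue of a $d\times d$ matrix and does not depend on $U$. It measures departure from Kronecker structure relative to instrument strength.

**The nonlinear case.** Here $\Gamma$ is compact and convex with nonempty interior, and $g_n$, $m_n$ and $\hat\Omega(\cdot,\gamma)$ are twice continuously differentiable. For nonempty $S\subseteq\{1,\dots,p\}$, let $D_S$ be the corresponding columns of $D$, and let $\mathbb R^S$ be the vectors in $\mathbb R^p$ supported on $S$.

**Definition 2.2.** In the nonlinear case let

$$e(\tau)=\|\xi(\gamma+\tau)-V(\gamma+\tau,\gamma)(\xi(\gamma)+D\tau)\|,$$

with $e(\tau)=\infty$ if $\gamma+\tau\notin\Gamma$. If $D_S$ has full column rank, put

$$C_S=\inf_{\tau\in\mathbb R^S\setminus\{0\}}\max\Big\{\frac{\|D\tau\|^2}{4e(\tau)},\frac{\|D\tau\|}2\Big\},$$

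where division by zero gives $\infty$. Otherwise put $C_S=0$.

Fix a family $\mathcal S$ of nonempty subsets that contains $\{1,\dots,p\}$. The *basic* test uses only the full set, and in the affine case we always use the basic test. In the nonlinear case the other natural choice is all nonempty subsets. Let $P_S$ project on the columns of $D_S$. If $D_S$ is rank deficient, any projection of rank $|S|$ will do, because $\rho(z;P,0)=\|z\|$. Define

$$T_\gamma(z)=\min_{S\in\mathcal S}\rho(z;P_S,C_S),\qquad \pi(\gamma)=\Pr\{T_\gamma(Z)\ge T_\gamma(\xi(\gamma))\mid\text{data}\},$$

and

$$\hat\pi=\sup_\gamma\pi(\gamma),\qquad \mathrm{AR}^*=\bar F_q^{-1}(\hat\pi). \tag{5}$$

The test rejects if $\mathrm{AR}^*>c_{1-\alpha,d-p}$, that is, if $\hat\pi<\alpha$. The values of $\beta$ that it does not reject form the confidence set.

Finite-sample statements presume that $\hat\Sigma$ is nonsingular in the affine case, and that every $\hat\Omega(\gamma)$ is nonsingular in the nonlinear case. Under the assumptions below this holds with probability tending to one.

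## 3 Theoretical Results

Let $\mathscr X_n$ be a class of data distributions for sample size $n$. We assume that every subsequence of every sequence drawn from these classes has a further subsequence, called *converging*, along which the relevant one of the next two assumptions holds. Limits may depend on the subsequence.

**Assumption 1 (affine case).** $X_n-M_n$ converges in distribution to a centered Gaussian matrix $G$ with nonsingular covariance, and $\hat\Sigma\to_p\Sigma$, where $\Sigma$ is nonrandom and positive definite.

We then write $G(v)=Gv$ and $\Omega(a,v)=(a\otimes I_d)'\Sigma(v\otimes I_d)$. Nothing is assumed about $M_n$.

**Assumption 2 (nonlinear case).** $g_n-m_n$ converges in distribution in $C^2(\Gamma)$ to a centered Gaussian process $G$. There is a nonrandom kernel $\Omega$ with $\sup_\gamma\|\hat\Omega(\cdot,\gamma)-\Omega(\cdot,\gamma)\|_{C^2}\to_p0$. The maps $\gamma\mapsto\hat\Omega(\cdot,\gamma)$ and $\gamma\mapsto\Omega(\cdot,\gamma)$ are continuous into $C^2(\Gamma)$, and $\Omega(\gamma)=\Omega(\gamma,\gamma)$ is positive definite on $\Gamma$.

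Assumption 2 is a functional central limit theorem, whereas IJK impose only conditions near the true value. It is weaker than their assumptions in two other respects. The joint covariance of the moments and their derivatives may be singular, and the true value may lie on the boundary. No bound is placed on $m_n$ or its derivatives.

**Assumption 3 (null hypothesis).** There is $\gamma_{n,0}\in\Gamma$ with $m_n(\gamma_{n,0})=0$. Along converging subsequences $\gamma_{n,0}\to\gamma_0$, and $\Omega(\gamma,\gamma_0)=\mathbb E[G(\gamma)G(\gamma_0)']$ for all $\gamma$. In the affine case, read unit vectors $v_{n,0}\to v_0$ for $\gamma_{n,0}\to\gamma_0$.

The estimator $\hat\Omega$ needs to be consistent for the true covariance only when one argument is $\gamma_0$. This accommodates heterogeneous data, for which $\mathbb Eg_t(\gamma)$ varies with $t$ at false values of $\gamma$.

Call a converging null sequence *regular* if it is strongly identified in the usual sense. In the affine case this means that $M_n/\sqrt n$ converges to a matrix of rank $p$. In the nonlinear case it means that $m_n/\sqrt n$ converges in $C^2(\Gamma)$ to a function whose only zero is interior and has a Jacobian of rank $p$. The asymptotic size is

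$$\mathrm{AsySz}_\alpha=\limsup_{n\to\infty}\sup_{\mathscr X_n}\Pr(\mathrm{AR}^*>c_{1-\alpha,d-p}).$$

**Theorem 3.1.** *Let $0<\alpha<1$.*

*(i) Under Assumption 1 or 2, together with Assumption 3, $\mathrm{AsySz}_\alpha\le\alpha$. If the classes contain a regular sequence, then $\mathrm{AsySz}_\alpha=\alpha$.*

*(ii) In every sample,*

$$\bar F_{d-p}(\mathrm{AR}_C)\le\hat\pi\le\bar F_d(\mathrm{AR}_C).$$

*In the affine case the second inequality is strict whenever $\mathrm{AR}_C>0$. In the nonlinear case it is strict if, in addition, every minimizer of $Q$ is interior and has $D$ of full column rank.*

*(iii) In the affine case, if $\hat\Sigma=\hat\Sigma_1\otimes\hat\Sigma_2$ with factors of orders $p+1$ and $d$, then $\mathrm{AR}^*=\mathrm{AR}_C$.*

The two bounds in (ii) are the $p$-values of the IJK test and of the projection test. The next result locates $\hat\pi$ between them. It holds whether $H_0$ is true or false.

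**Theorem 3.2.** *Consider a sequence along which Assumption 1 holds, for (i)–(iii), or Assumption 2 holds, for (iv).*

*(i) If $s_n=\sigma_p(M_n)\to\infty$, then $\hat\pi=\bar F_{d-p}(\mathrm{AR}_C)+O_p(1/s_n)$.*

*(ii) If $\hat\Sigma$ is within $O_p(\epsilon_n)$ of a Kronecker product as in Theorem 3.1(iii), with $\epsilon_n\to0$, then $\hat\pi=\bar F_{d-p}(\mathrm{AR}_C)+O_p(\epsilon_n)$ for arbitrary $M_n$.*

*(iii) If $M_n$ converges, then $\liminf_n\Pr(\hat\pi<\alpha,\ \mathrm{AR}_C\le c_{1-\alpha,d})>0$.*

*(iv) Let $\mu_n=1+\|m_n\|_{C^2}$, $s_n\to\infty$ and $\eta>0$, and let $\mathcal S$ contain a set of size $r$. Suppose that for every $\gamma$ with $\|m_n(\gamma)\|<s_n$ there is $S\in\mathcal S$ of size $r$ such that $\sigma_r(\partial_Sm_n(\gamma))\ge s_n$ and $\gamma+\tau\in\Gamma$ for all $\tau\in\mathbb R^S$ with $\|\tau\|\le\eta$. Then*

$$\hat\pi\le\bar F_{d-r}(\mathrm{AR}_C)+O_p(\mu_n/s_n^2).$$

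Here $\partial_Sm_n$ denotes the columns of the Jacobian indexed by $S$. For $r=p$, part (iv) and Theorem 3.1(ii) give a two-sided approximation. Its error is $O_p(n^{-1/2})$ under strong identification. The error also vanishes if $s_n\asymp\mu_n\to\infty$ at any rate, or if $\mu_n=O(\sqrt n)$ and $s_n/n^{1/4}\to\infty$.

Whenever $\hat\pi-\bar F_{d-p}(\mathrm{AR}_C)\to_p0$ and $\mathrm{AR}_C=O_p(1)$, we have $\mathrm{AR}^*=\mathrm{AR}_C+o_p(1)$. Theorem 3.1(i) then shows that the uncorrected test is valid along that sequence. Theorem 3.2 therefore also gives sufficient conditions for the upper bound on size claimed by IJK.

The difficulty in proving these results is that a weakly identified CUE moves far from the true value, so the criterion cannot be linearized. Our first lemma replaces linearization by an inequality that holds at every candidate.

**Lemma 3.1.** *In every sample and for every $\gamma$, $\ \sqrt{\mathrm{AR}_C}\le T_\gamma(\xi(\gamma))\le\|\xi(\gamma)\|$.*

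For the basic test this says

$$\mathrm{AR}_C\le\Big(\sqrt{K+(C+\sqrt J)^2}-C\Big)^2. \tag{6}$$

Under Kronecker structure $C=\infty$ wherever $D$ has full rank, and (6) becomes the inequality $\mathrm{AR}_C\le J$ that underlies GKMC.

The function $T_\gamma$ depends on the sample moments only through their residual after regression on $g_n(\gamma)$. For Gaussian moments with known covariance, this residual is independent of $\xi(\gamma)$ at the true value, and so $\pi$ is exactly uniform there. The second lemma gives the asymptotic version.

**Lemma 3.2.** *Under Assumption 1 or 2, together with Assumption 3, $\pi(\gamma_{n,0})$ converges in distribution to the uniform law on $(0,1)$ along converging subsequences.*

The supremum in (5) could still be costly, because the radius may be small at false values of $\gamma$ even under strong identification. The third lemma shows that such values matter only if they also fit the data.

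**Lemma 3.3.** *There is a constant $L_d$, depending only on $d$, with the following property. Let $S\in\mathcal S$ have size $r$, and let $\bar C=\max_{S'\in\mathcal S}C_{S'}$. In every sample and for every $\gamma$,*

$$\pi(\gamma)\le\bar F_{d-r}(\mathrm{AR}_C)+\frac{L_d}{1+C_S}\min\Big\{1,\frac{1+\bar C}{1+Q(\gamma)}\Big\}.$$

*In particular, the basic test satisfies*

$$\hat\pi-\bar F_{d-p}(\mathrm{AR}_C)\le\frac{L_d}{1+\inf_\gamma\max\{C(\gamma),Q(\gamma)\}}. \tag{7}$$

## 4 Examples

### 4.1 Linear Instrumental Variables

Let $y_t=x_t'\beta+w_t'\gamma+\varepsilon_t$ with instruments $z_t$. Then $X_n=n^{-1/2}\sum_tz_t(y_t-x_t'\beta_{n,0},\,-w_t')$. Suppose that the summands are independent with uniformly bounded $2+\delta$ moments, and that the eigenvalues of the covariance of $\operatorname{vec}X_n$ are bounded away from zero. Suppose also that $\mathbb Ez_t\varepsilon_t=0$ for each $t$ under the null. Assumptions 1 and 3 then hold for the outer product estimator, by Lyapunov's theorem and the weak law of large numbers. The first stage and the form of heteroskedasticity are unrestricted.

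The constant in Definition 2.1 cannot be improved. Take $d=2$ and $p=1$, and identify $\mathbb R^2$ with $\mathbb C$. Let $\hat\Omega(v)=I$, $D=1$ and $\hat\Omega(U)=(b^2+\epsilon)I$, and let $B_1$ be multiplication by $ib$. Then

$$Q(v+U\tau)=\frac{|\xi+\tau(1+ib\xi)|^2}{1+(b^2+\epsilon)\tau^2}.$$

As $\epsilon\downarrow0$, $\mathrm{AR}_C$ tends to $\inf_\tau|\xi+\tau/(1+ib\tau)|^2$. This is the squared distance from $\xi$ to the circle with center $iC$ and radius $C=1/(2b)$. It equals the right side of (6) whenever $\operatorname{Im}\xi\le0$.

### 4.2 Local Projections and Other Separable Models

Suppose $g_t(\gamma)=W_ta(\gamma)$, where $W_t$ is a random matrix and $a$ is a known $C^2$ map. Phillips curves written in structural parameters have this form. Assumption 2 follows from a central limit theorem for $n^{-1/2}\sum_t(W_t-\mathbb EW_t)$ and convergence of its estimated covariance, provided $\Omega(\gamma)$ is positive definite. De Jong (1997) and de Jong and Davidson (2000) give conditions for dependent heterogeneous arrays.

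A system of local projections (Jordà, 2005) has this form with $a$ affine. The same regressors appear at each horizon, so the derivatives of the moments have a singular covariance matrix. The nonlinear case covers such a system on a compact $\Gamma$.

### 4.3 Why a Correction Is Needed

Let $d=2$, $p=1$, $\Gamma=[-1,1]$ and

$$g_t(\beta,\gamma)=u_t+\gamma\nu_t+(\gamma^2,-\beta)',$$

where the $u_t$ and $\nu_t$ are independent $N(0,I_2)$ vectors and $\beta_0=\gamma_0=0$. With the outer product estimator, this model satisfies Assumptions 1–6 of IJK and our Assumptions 2 and 3.

A minimizer $\hat\gamma$ has $Q(\hat\gamma)\le Q(0)=O_p(1)$, so $\sqrt n\hat\gamma^2=O_p(1)$. Hence

$$\mathrm{AR}_C\to_d\min_{x\ge0}(Z_1+x)^2+Z_2^2=\max(Z_1,0)^2+Z_2^2.$$

This is the equal mixture of $\chi^2_1$ and $\chi^2_2$ familiar from Dovonon and Renault (2013). The uncorrected 5% test rejects with limiting probability $0.025+\frac12e^{-3.841/2}\approx0.098$. The step of IJK that fails is their Lemma 3.1(iii). Here the projection on the sample Jacobian has rank one, while its truncated counterpart tends to zero.

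### 4.4 Implementation

By Theorem 3.1(ii), nothing further needs to be computed unless $c_{1-\alpha,d-p}<\mathrm{AR}_C\le c_{1-\alpha,d}$. For the basic test, $\pi(\gamma)$ is the one-dimensional integral (A.4) below. In the affine case each candidate therefore costs one eigenvalue and one integral. In the nonlinear case each radius requires a minimization over $\tau$. With several subsets, $\pi(\gamma)$ is a Gaussian probability that can be simulated without evaluating the model again. Our results refer to exact suprema and infima, so the numerical searches must be global.

The function $\rho$ decreases in $C$. A simpler and more conservative rule therefore compares $\mathrm{AR}_C$ with the $1-\alpha$ quantile of $\rho(Z;P,\inf_\gamma C(\gamma))^2$, where $P$ has rank $p$. Every rejection by this rule is a rejection by the basic test.

## 5 Numerical Illustration

For $d=3$ and $p=2$, formula (A.4) becomes

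$$\Pr\{\rho(Z;P,C)\ge x\}=2\{1-\Phi(x)\}+2\phi(x)\frac{1-e^{-Cx}}C,$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. It gives the following 95% quantiles.

| $C$ | 0 | 1 | 2 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Quantile of $\rho^2$ | 7.8 | 6.0 | 5.3 | 4.5 | 4.2 | 3.8 |

A radius of 2 already closes more than half of the gap between the projection and conventional critical values. Under strong identification, at a local alternative with noncentrality $2.8^2$, the limiting power is about $0.80$ for the corrected test and $0.50$ for projection. These figures come from the limit formulas; we have not run finite-sample simulations.

## 6 Conclusions

After an explicit correction, the subset Anderson–Rubin statistic can be used with $\chi^2_{d-p}$ critical values under heteroskedasticity, dependence, nonlinearity and arbitrary identification failure. The resulting test never loses to projection, and the correction disappears under strong identification and in homoskedastic linear models. We do not claim that the test dominates the two-step tests of Andrews (2017), or the conditional tests that go below the $\chi^2_{d-p}$ quantile under Kronecker structure.

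## A Proofs

### A.1 Preliminaries

Let $\mathcal T$ be the set of functions $z\mapsto\min_{S\in\mathcal S}\rho(z;P_S,C_S)$, where $P_S$ has rank $|S|$ and $C_S\in[0,\infty]$. Give $\mathcal T$ the metrizable topology of locally uniform convergence. For nonrandom $T$ and $z$, put $\Psi(T,z)=\Pr\{T(Z)\ge T(z)\}$, so that $\pi(\gamma)=\Psi(T_\gamma,\xi(\gamma))$.

**Lemma A.1.** *Write $\rho(z)=\rho(z;P,C)$, where $1\le\operatorname{rank}P<d$.*

*(a) $\|P^\perp z\|\le\rho(z)\le\|z\|$, and $\rho(z)=\|z\|$ if and only if $C=0$ or $Pz=0$. If $C<\infty$, then $\|z\|^2\le\rho(z)^2+2C\rho(z)$.*

*(b) If $0<C<\infty$, there is $u$ in the range of $P$ with $\rho(z)=\|z-u\|+\sqrt{\|u\|^2+C^2}-C$.*

*(c) $\rho$ is jointly continuous in $(z,P,C)$ for $C\in[0,\infty]$, $\mathcal T$ is compact, and $\Psi$ is continuous. For each $T\in\mathcal T$, $\Psi(T,Z)$ is uniform on $(0,1)$.*

*Proof.* Part (a) follows from (4) and the identity $(\rho+C)^2=\|z\|^2+2C\|P^\perp z\|+C^2$.

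For (b), let $\lambda=C/(C+\|P^\perp z\|)$ and $u=\lambda Pz$. Then $\|z-u\|=(1-\lambda)(\rho+C)$ and $\sqrt{\|u\|^2+C^2}=\lambda(\rho+C)$.

For (c), continuity at $C=\infty$ follows from $0\le\rho-\|P^\perp z\|\le\|Pz\|^2/(2C)$. Hence $\mathcal T$ is a continuous image of a compact set. Given $PZ$, the variable $\rho(Z)$ is strictly increasing in $\|P^\perp Z\|$, which has a density. So $T(Z)$ has no atoms, and $\Psi(T,Z)$ is uniform. If $(T_k,z_k)\to(T,z)$, then $T_k(Z)-T_k(z_k)\to T(Z)-T(z)$. The limit is almost surely nonzero, so $\Psi(T_k,z_k)\to\Psi(T,z)$. ∎

**Lemma A.2.** *Let $W$ be a Gaussian $d\times k$ matrix, $k\le d$, whose covariance is at least $\lambda^2I$ with $\lambda>0$. For every nonrandom $M$, $\Pr\{\sigma_k(M+W)\le\epsilon\}\le k^{3/2}\epsilon/\lambda$.*

*Proof.* Write $W=W_1+\lambda W_2$ in distribution, where $W_2$ has independent standard normal entries and is independent of $W_1$. If $\sigma_k(M+W)\le\epsilon$, some column lies within $\sqrt k\epsilon$ of the span of the others. Fix a column and condition on $W_1$ and the other columns. Its component along a unit normal to their span is Gaussian with variance $\lambda^2$. That component is at most $\sqrt k\epsilon$ in absolute value with probability at most $\sqrt k\epsilon/\lambda$. Sum over the columns. ∎

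In the nonlinear case, fix $\gamma$ and put

$$R=\hat\Omega(\cdot,\gamma)\hat\Omega(\gamma)^{-1},\qquad h=g_n-Rg_n(\gamma),\qquad \Delta=\partial h(\gamma).$$

Then $h(\gamma)=0$, $R(\gamma)=I$, and for $\gamma+\tau\in\Gamma$,

$$D=\hat\Omega(\gamma)^{-1/2}\Delta,\qquad e(\tau)=\big\|\hat\Omega(\gamma+\tau)^{-1/2}\{h(\gamma+\tau)-R(\gamma+\tau)\Delta\tau\}\big\|. \tag{A.1}$$

The vector in braces and its first derivative vanish at $\tau=0$. Also, take $\tau$ along the last singular direction of $D_S$, with length just above $\operatorname{diam}\Gamma$. Then $e(\tau)=\infty$, which gives

$$C_S\le\tfrac12\sigma_{\min}(D_S)\operatorname{diam}\Gamma. \tag{A.2}$$

In the affine case, put $W(a)=\hat\Omega(v)^{-1/2}\hat\Omega(a,v)\hat\Omega(v)^{-1/2}$. For $a=\lambda v+U\tau$, linearity and (2) give

$$W(a)=\lambda I+\sum_j\tau_jB_j,\qquad \hat\Omega(v)^{-1/2}X_na=D\tau+W(a)\xi. \tag{A.3}$$

### A.2 Proof of Lemma 3.1

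The upper bound is Lemma A.1(a). For the lower bound, fix $S$ and write $C=C_S$ and $P=P_S$. We show that $\sqrt{\mathrm{AR}_C}\le\rho(\xi;P,C)$. This is immediate if $C=0$, so let $C>0$. If $C<\infty$, take $u$ from Lemma A.1(b) with $z=\xi$, and put $w=\|u\|$. We may assume $w>0$, since otherwise $\rho(\xi)=\|\xi\|$.

*Nonlinear case.* Here $C<\infty$ by (A.2). By (1) and Definition 2.2,

$$\sqrt{\mathrm{AR}_C}\le\|\xi+D\tau\|+e(\tau)\quad\text{for all }\tau.$$

For $0<x<\min(w,2C)$, choose $\tau\in\mathbb R^S$ with $D\tau=-xu/w$. Since $x/2<C$, the definition of $C$ forces $e(\tau)\le x^2/(4C)$. Thus

$$\sqrt{\mathrm{AR}_C}\le\|\xi-u\|+w-x+\frac{x^2}{4C}.$$

Let $x\uparrow\min(w,2C)$. The last three terms tend to $w^2/(4C)$ if $w\le2C$, and to $w-C$ otherwise. In both cases the limit is at most $\sqrt{w^2+C^2}-C$. In the first case this holds because $\sqrt{w^2+C^2}+C\le4C$. Lemma A.1(b) completes the argument.

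*Affine case.* We first claim that

$$y=(D+B^0[y])\tau\ \text{ for some }\tau\quad\Longrightarrow\quad\sqrt{\mathrm{AR}_C}\le\|\xi-y\|.$$

To see this, let $a=U\tau-(1+\ell'\tau)v$, which is nonzero. By (A.3), $W(a)=\sum_j\tau_jB_j^0-I$, so $W(a)y=B^0[y]\tau-y=-D\tau$. Then (A.3) gives $\hat\Omega(v)^{-1/2}X_na=W(a)(\xi-y)$. Equivalently, $\xi(a)=V(a,v)(\xi-y)$, and the claim follows from (1).

If $C=\infty$, then $B^0[y]=0$ for all $y$, and we take $y=P\xi$. Now let $C<\infty$. The operator norm is at most the Frobenius norm, so Definition 2.1 gives

$$\|B^0[y]\tau\|\le b\|y\|\,\|D\tau\|\quad\text{for all }y,\tau.$$

Choose $\theta\in(0,\pi/4)$ with $\tan2\theta=w/C$, and put $x=2C\sin\theta$, so that $bx=\sin\theta$. For $\|y\|\le x$, the matrix $D+B^0[y]$ has full column rank. The projection $P_y$ on its columns is therefore continuous in $y$. Writing $u=D\tau_u$, we have

$$\|u-P_yu\|\le\|B^0[y]\tau_u\|\le w\sin\theta,$$

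and so $\|P_yu\|\ge w\cos\theta>0$.

The continuous map $y\mapsto xP_yu/\|P_yu\|$ sends the closed ball of radius $x$ to itself. By Brouwer's theorem it has a fixed point $y$. This point lies in the column space of $D+B^0[y]$, has norm $x$, and satisfies $u'y=x\|P_yu\|\ge xw\cos\theta$. Therefore

$$\|u-y\|^2\le w^2+2C^2-2C(C\cos2\theta+w\sin2\theta)=\big(\sqrt{w^2+C^2}-C\big)^2.$$

The claim, the triangle inequality and Lemma A.1(b) now give $\sqrt{\mathrm{AR}_C}\le\|\xi-u\|+\|u-y\|\le\rho(\xi)$. ∎

### A.3 Proof of Lemma 3.2

Write $\gamma_n=\gamma_{n,0}$ and $G_n=g_n-m_n$. By Skorokhod's representation we may assume that $G_n\to G$ and $\hat\Omega\to\Omega$ almost surely, in the norms of Assumption 1 or 2. Since $m_n(\gamma_n)=0$,

$$\xi(\gamma_n)\to\xi_0=\Omega(\gamma_0)^{-1/2}G(\gamma_0)\sim N(0,I_d).$$

By Assumption 3, the Gaussian residual

$$G^\perp=G-\Omega(\cdot,\gamma_0)\Omega(\gamma_0)^{-1}G(\gamma_0)$$

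is independent of $\xi_0$.

It suffices to find $T_n^\circ\in\mathcal T$, depending only on $G^\perp$, whose distance from $T_{\gamma_n}$ tends to zero in probability. Indeed, $\Psi(T_n^\circ,\xi_0)$ is then exactly uniform. Moreover, $\Psi$ is uniformly continuous on compact sets, so $\pi(\gamma_n)-\Psi(T_n^\circ,\xi_0)\to_p0$.

We use the following fact in both cases. Suppose that $D^\circ$ has full column rank and that, for some $\epsilon\le1/2$,

$$\|(D-D^\circ)\tau\|\le\epsilon\|D^\circ\tau\|\quad\text{for all }\tau. \tag{$*$}$$

Then $D(D^{\circ\prime}D^\circ)^{-1/2}$ is within $\epsilon$ of a matrix with orthonormal columns. So the projections on $D$ and $D^\circ$ differ by $O(\epsilon)$, and $D'D$ lies between $(1-\epsilon)^2D^{\circ\prime}D^\circ$ and $(1+\epsilon)^2D^{\circ\prime}D^\circ$.

*Affine case.* Choose the bases so that $U_n\to U_0$. The matrices $B_j^0$ converge to nonrandom limits. By (2),

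$$D=\hat\Omega(v_{n,0})^{-1/2}\{M_nU_n+G^\perp U_0+o(1)\}.$$

Let $D^\circ=\Omega(v_0)^{-1/2}(M_nU_n+G^\perp U_0)$. Define $b^\circ$ and $T_n^\circ$ from $D^\circ$ and the limits of the $B_j^0$.

The covariance of $G^\perp U_0$ is a Schur complement of a nonsingular covariance matrix. Lemma A.2 therefore gives $1/\sigma_p(D^\circ)=O_p(1)$. Since $D=(I+o(1))D^\circ+o(1)$, condition $(*)$ holds with $\epsilon=o_p(1)$. The projections thus merge, and $(D'D)^{-1}-(D^{\circ\prime}D^\circ)^{-1}\to_p0$ with both terms $O_p(1)$. Hence $b-b^\circ\to_p0$, and Lemma A.1(c) gives the required approximation.

*Nonlinear case.* By (A.1), $T_{\gamma_n}$ is determined by $h$, $R$ and the function $\hat\Omega(\cdot)$. Define $T_n^\circ$ by the same formulas from

$$h^\circ=m_n+G^\perp-G^\perp(\gamma_n),\qquad R^\circ=\Omega(\cdot,\gamma_n)\Omega(\gamma_n)^{-1},\qquad \Omega(\cdot).$$

Since $m_n(\gamma_n)=0$, we have $h=m_n+G_n-RG_n(\gamma_n)$. The possibly unbounded term $m_n$ therefore cancels from $\delta=h-h^\circ$. Both $\delta$ and $R-R^\circ$ vanish at $\gamma_n$ and tend to zero in $C^2$, and $R$ is bounded in $C^2$.

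Fix an outcome at which these limits hold, and fix $S$. We show that $\rho(\cdot;P_S,C_S)-\rho(\cdot;P_S^\circ,C_S^\circ)\to0$ locally uniformly. By passing to subsequences, it is enough to treat two situations.

First suppose $\sigma_{\min}(\Delta_S^\circ)\to0$. Then $\sigma_{\min}(\Delta_S)\to0$ as well. Both radii tend to zero by (A.2), so both functions converge to $\|\cdot\|$.

Now suppose $\sigma_{\min}(\Delta_S^\circ)$ is bounded away from zero. Let $\epsilon_n$ denote sequences that tend to zero and do not depend on $\tau$. For $\tau\in\mathbb R^S$, put $w=\|D\tau\|$ and $w^\circ=\|D^\circ\tau\|$. Both $\|\tau\|$ and $\|\Delta^\circ\tau\|$ are bounded by a constant times $w^\circ$. So $(*)$ holds on $\mathbb R^S$ with $\epsilon=\epsilon_n$. It follows that $P_S-P_S^\circ\to0$ and $|w-w^\circ|\le\epsilon_nw^\circ$.

For $\gamma_n+\tau\in\Gamma$, the two vectors in braces in (A.1) differ by

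$$[\delta(\gamma_n+\tau)-\partial\delta(\gamma_n)\tau]-[R(\gamma_n+\tau)-I]\,\partial\delta(\gamma_n)\tau-(R-R^\circ)(\gamma_n+\tau)\,\Delta^\circ\tau.$$

By Taylor's theorem, the norm of this difference is at most $\epsilon_n(\|\tau\|^2+\|\tau\|\|\Delta^\circ\tau\|)$. Since $\hat\Omega(\cdot)^{-1/2}\Omega(\cdot)^{1/2}\to I$ uniformly, we obtain

$$|e(\tau)-e^\circ(\tau)|\le\epsilon_n\{e^\circ(\tau)+(w^\circ)^2\}.$$

For $\gamma_n+\tau\notin\Gamma$, both errors are infinite. Now

$$\kappa:=1/C_S=\sup_{\tau}\min\{4e(\tau)/w^2,\ 2/w\},$$

and likewise for $\kappa^\circ$. Hence

$$(1-\epsilon_n)\kappa^\circ-\epsilon_n\le\kappa\le(1+\epsilon_n)\kappa^\circ+\epsilon_n.$$

This gives $1/(1+\kappa)-1/(1+\kappa^\circ)\to0$, so the radii merge in $[0,\infty]$. Lemma A.1(c) completes the proof. ∎

### A.4 Proof of Lemma 3.3

Let $x=T_\gamma(\xi)$ and $C=C_S$. Then $\pi(\gamma)\le\Pr\{\rho(Z;P_S,C)\ge x\}$, and $x^2\ge\mathrm{AR}_C$ by Lemma 3.1. If $C=\infty$, the probability equals $\bar F_{d-r}(x^2)$ and we are done. So assume that all radii are finite.

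Let $f$ be the density of $\|P_S^\perp Z\|$. Conditioning on this variable gives

$$\Pr\{\rho(Z;P_S,C)\ge x\}=\bar F_{d-r}(x^2)+\int_0^x\bar F_r\big((x-y)(x+y+2C)\big)f(y)\,dy. \tag{A.4}$$

Below, $\lesssim$ hides constants that depend only on $d$. Markov's inequality gives $\bar F_r(k)\le2^{r/2}e^{-k/4}$, and $f(y)\lesssim e^{-y^2/4}$. The integral is therefore

$$\lesssim e^{-x^2/4}\int_0^xe^{-C(x-y)/2}\,dy\le e^{-x^2/4}\min\{x,2/C\}\lesssim\frac1{(1+C)(1+x)^2}.$$

Finally, apply Lemma A.1(a) to a set that attains the minimum in $T_\gamma(\xi)$. This gives

$$1+Q\le1+x^2+2\bar Cx\le(1+\bar C)(1+x)^2,$$

and the first assertion follows. For the basic test $\bar C=C$, which gives (7). ∎

### A.5 Proof of Theorem 3.1(ii) and (iii)

Since $T_\gamma(Z)\le\|Z\|$ and $T_\gamma(\xi)^2\ge\mathrm{AR}_C$, we have $\pi(\gamma)\le\bar F_d(\mathrm{AR}_C)$ for every $\gamma$.

Let $\hat\gamma$ minimize $Q$. If $C_S>0$ at $\hat\gamma$, all small steps in $\mathbb R^S$ are feasible, and (3) gives $P_S\xi=0$. By Lemma A.1(a), $T_{\hat\gamma}(\xi)=\|\xi\|=\sqrt{\mathrm{AR}_C}$. Also $T_{\hat\gamma}(z)\ge\|P^\perp z\|$, where $P$ is any projection of rank $p$ whose range contains the columns of $D$. Hence $\pi(\hat\gamma)\ge\bar F_q(\mathrm{AR}_C)$.

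Strictness follows from the next lemma.

**Lemma A.3.** *Let $\mathrm{AR}_C=x^2$ with $x>0$. In the affine case, $\limsup_k\hat\pi_k<\bar F_d(x^2)$ whenever $\hat\pi_k$ is computed from data $(X^{(k)},\Sigma^{(k)})\to(X_n,\hat\Sigma)$. In the nonlinear case, $\hat\pi<\bar F_d(x^2)$ under the conditions in Theorem 3.1(ii).*

*Proof.* Suppose not. Then there are candidates $\gamma_k$ with $\liminf_k\pi(\gamma_k)\ge\bar F_d(x^2)$. In the affine case, $\gamma_k$ is evaluated at the $k$-th data set. Pass to a subsequence along which the candidates, projections and radii converge. Let $\gamma$ and $T\in\mathcal T$ be the limits, and put $\xi=\xi(\gamma)$. Since $\mathrm{AR}_C$ is continuous in the data, Lemmas 3.1 and A.1(c) give $T(\xi)\ge x$ and $\Psi(T,\xi)\ge\bar F_d(x^2)$.

If some limiting radius were positive, Lemma A.1(a) would give $T(z)<x<\|z\|$ on a nonempty open set. Then $\Psi(T,\xi)\le\Pr\{T(Z)\ge x\}<\bar F_d(x^2)$, which is impossible. So all radii tend to zero and $T=\|\cdot\|$. It follows that $\|\xi\|=x$, so $\gamma$ is a minimizer.

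In the nonlinear case, $\gamma$ is then interior and $D(\gamma)$ has full rank. By (A.1), $e(\tau)=O(\|\tau\|^2)$ for small $\tau$, uniformly near $\gamma$. The radius of the full set is thus bounded away from zero near $\gamma$, a contradiction.

In the affine case, call the minimizer $v$, and suppose $D\tau=0$ with $\tau\ne0$. For $a=v+U\tau$, (A.3) gives $\xi(a)=V(a,v)\xi$. Since $\hat\Sigma$ is positive definite and $a,v$ are linearly independent, $\|V(a,v)\|<1$. Then $Q(a)<Q(v)$, which is impossible. So $D$ has full rank at $v$, where the radius is positive and jointly continuous in the candidate and the data. This is again a contradiction. ∎

For (iii), a Kronecker product gives $\hat\Omega(a,v)=(a'\hat\Sigma_1v)\hat\Sigma_2$. So $B_j^0=0$ and $D=\hat\Omega(v)^{-1/2}X_n(U-v\ell')$. If $X_n$ has rank $p+1$, then $C=\infty$ at every $v$, and (7) gives $\hat\pi=\bar F_q(\mathrm{AR}_C)$. Otherwise $\mathrm{AR}_C=0$, and both bounds in (ii) equal one. ∎

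### A.6 Proof of Theorem 3.2

We work on an event of probability arbitrarily close to one on which the estimation errors, the covariance estimates and their inverses are bounded in the norms of Assumption 1 or 2. The symbols $\lesssim$ and $\gtrsim$ hide constants that may depend on this event but not on $n$ or on the candidate. Such constants are also denoted by $k_1,k_2>0$.

In the affine case, Definition 2.1 gives

$$C\gtrsim\sigma_p(D)\big/\max_j\|B_j^0\|\quad\text{whenever }\sigma_p(D)>0. \tag{A.5}$$

(i) Since $X_n=X_nUU'+X_nvv'$, Weyl's inequality gives $\sigma_p(X_nU)\ge\sigma_p(X_n)-\|X_nv\|$. The $B_j$ are bounded, so (2) yields $\sigma_p(D)\ge k_1s_n-k_2\|\xi\|$ for large $n$. At each $v$, either $\|\xi\|\gtrsim s_n$ or, by (A.5), $C\gtrsim s_n$. Apply (7) and Theorem 3.1(ii).

(ii) The matrices $B_j^0$ vanish at Kronecker products and are locally Lipschitz in $\hat\Sigma$, uniformly in $(v,U)$. By Assumption 1 and Lemma A.2, $1/\sigma_{p+1}(X_n)=O_p(1)$. We may therefore also assume that $\|B_j^0\|\lesssim\epsilon_n$ and $\sigma_{p+1}(X_n)\gtrsim1$. Now

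$$D=\hat\Omega(v)^{-1/2}X_n(U-v\ell')-B^0[\xi],\qquad \sigma_p(U-v\ell')\ge1.$$

Hence $\sigma_p(D)\ge k_1-k_2\epsilon_n\|\xi\|$. At each $v$, either $\|\xi\|\gtrsim1/\epsilon_n$ or $C\gtrsim1/\epsilon_n$. Apply (7) and Theorem 3.1(ii) again.

(iii) Scale a matrix of rank $p+1$ to obtain $X$ with $\mathrm{AR}_C(X,\Sigma)=c_{1-\alpha,d}$. By Lemma A.3, $\hat\pi<\alpha$ on a neighborhood of $(X,\Sigma)$. For small $\epsilon>0$, the point $((1-\epsilon)X,\Sigma)$ therefore has an open neighborhood on which both $\hat\pi<\alpha$ and $\mathrm{AR}_C<c_{1-\alpha,d}$. The limit law of $X_n$ has full support, and $\hat\Sigma\to_p\Sigma$. The portmanteau theorem gives the claim.

(iv) The hypothesis implies $s_n\lesssim\mu_n$. We also have $\|h\|_{C^2}\lesssim\mu_n$. By (A.1), (A.2) and Taylor's theorem,

$$\bar C\lesssim\mu_n,\qquad e(\tau)\lesssim\mu_n\|\tau\|^2\quad\text{for }\gamma+\tau\in\Gamma.$$

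Fix a small constant $\epsilon>0$. If $\|\xi(\gamma)\|\ge\epsilon s_n$, the remainder in Lemma 3.3 is $\lesssim\mu_n/s_n^2$ for any $S$ of size $r$.

Now let $\|\xi(\gamma)\|<\epsilon s_n$. For small $\epsilon$ and large $n$, we have $\|m_n(\gamma)\|<s_n$. Take $S$ from the hypothesis. By (2),

$$\sigma_r(D_S)\ge k_1s_n-k_2\epsilon s_n\gtrsim s_n.$$

In Definition 2.2, use the first term of the maximum when $\|\tau\|\le\eta$, and the second otherwise. This gives

$$C_S\gtrsim\min\{s_n^2/\mu_n,\ s_n\}\gtrsim s_n^2/\mu_n.$$

The remainder in Lemma 3.3 is again $\lesssim\mu_n/s_n^2$. Taking the supremum over $\gamma$ completes the proof. ∎

### A.7 Proof of Theorem 3.1(i)

Choose a subsequence of distributions whose rejection probabilities tend to $\mathrm{AsySz}_\alpha$, and pass to a converging subsequence. Rejection means $\hat\pi<\alpha$, which implies $\pi(\gamma_{n,0})<\alpha$. By Lemma 3.2, the probability of the latter event tends to $\alpha$. Hence $\mathrm{AsySz}_\alpha\le\alpha$.

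Now consider a regular sequence, first in the nonlinear case. A minimizer $\hat\gamma$ satisfies $Q(\hat\gamma)\le Q(\gamma_{n,0})=O_p(1)$, so $m_n(\hat\gamma)=O_p(1)$. Regularity gives $\|m_n(\gamma)\|\gtrsim\sqrt n\|\gamma-\gamma_{n,0}\|$, so $\hat\gamma-\gamma_{n,0}=O_p(n^{-1/2})$. As a process in $\tau$ on compact sets, $Q(\gamma_{n,0}+\tau/\sqrt n)$ converges in distribution to $\|\xi_0+A\tau\|^2$, where $A$ is nonrandom of rank $p$. Therefore $\mathrm{AR}_C\to_d\chi^2_{d-p}$. In the affine case the same argument applies with $v_{n,0}+U_n\tau/\sqrt n$ in place of $\gamma_{n,0}+\tau/\sqrt n$.

Along a regular sequence, Theorem 3.2(i), or Theorem 3.2(iv) with $r=p$, applies with $s_n\asymp\sqrt n$ and, in the nonlinear case, $\mu_n\asymp\sqrt n$. Together with Theorem 3.1(ii), this gives $\hat\pi=\bar F_{d-p}(\mathrm{AR}_C)+o_p(1)$. So $\hat\pi$ is asymptotically uniform, the rejection probability tends to $\alpha$, and $\mathrm{AsySz}_\alpha=\alpha$. ∎
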